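# EXISTENCE OF OPTIMAL CONTROLS WITH MEASURABLE DEPENDENCE ON THE STATE

Claude

*Autonomous unpublished manuscript*

> Let a control $u$ and a response $x$ be related on an interval $I=[t_0,t_1]$ by
> $$x'(t)=f\bigl(t,x(t),\alpha(t,x(t)),u(t)\bigr)\quad\text{a.e.},\tag{1}$$
> subject to closed state, control and end constraints and to integral inequalities. The cost is an end term plus the integral of $g_0(t,x,\alpha(t,x),u)$. Here $f$ is continuous and $g_0$ is lower semicontinuous. The entries of the coefficient $\alpha$ have the form $\alpha_i(\sigma_i(t,x))$, where $\sigma_i$ is a real $C^1$ function and $\alpha_i$ is an *arbitrary Borel function* with values in a compact metric space. The data may therefore be discontinuous in $x$ everywhere. Under linear bounds and the usual compactness hypothesis, we prove that an optimal pair exists if a convexity inequality holds for certain "balanced" mixtures of controls. For one function $\sigma$ and convex velocity sets, it suffices to have semicontinuity at velocities tangent to the level sets of $\sigma$. For continuous, convex, control-affine data with superlinear growth and a nondegeneracy property, this tangential condition is also necessary for existence under all constraints and end costs.

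Stoddart [15, Theorem 5] proved existence when all data are continuous, $f$ is affine in $u$, the integrands and control sets are convex, and $\int|u|$ is equi absolutely continuous. The later general theory, for which see Cesari [8], Ioffe [11] and Balder [3], allows measurability in $t$. In $x$ it requires lower semicontinuity of the integrands and upper semicontinuity of the velocity sets. Recent work without convexity, such as [9], also requires regularity in $x$.

Worse dependence on $x$ has been treated in special situations. De Giorgi, Buttazzo and Dal Maso [10] proved semicontinuity for autonomous integrands that are only measurable in a *scalar* state. Their work, continued by Ambrosio [2] and Ornelas [13], is the closest to ours. For vector states, the theory of stratified problems [6], [5], [4] admits discontinuities along a locally finite family of manifolds. Bressan and Shen [7] study differential equations whose discontinuities are crossed transversally. For Borel Lagrangians, Amar, Bellettini and Venturini [1] represent the relaxed functional by an integrand that is defined through limits of minimum problems.

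In this paper, the continuity hypothesis of Stoddart's theorem is replaced by a condition that allows Borel dependence on several functions of a vector state. No stratification or transversality is assumed, and his theorem is the case in which $\alpha$ is absent. The existence theorem is Theorem 4. Theorems 5 and 6 give the tangential condition and its necessity. In the last section we treat Lagrangians that are measurable in each state coordinate, and problems of higher order. To our knowledge these results are new for vector states. We treat single integrals only, and we do not claim that the general condition is necessary when there are several functions $\sigma_i$.

Two ideas are borrowed. The use of the primitive of a measurable function of the state comes from [10]. Testing a Young measure against weakly continuous expressions is the method of compensated compactness [16].

**2. Definitions.** Write $z=(t,x)\in E_{1+n}$, and $z(t)=(t,x(t))$ along a curve. The data are as follows.

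(2) For each $i$ in an at most countable set, possibly empty, there is a *layer*. It consists of a real $C^1$ function $\sigma_i$ on $E_{1+n}$, a compact metric space $A_i$, and a Borel map $\alpha_i:E_1\to A_i$. Points of $A=\prod A_i$ are called *labels*, and $\alpha(z)=(\alpha_i(\sigma_i(z)))_i$. Let $\Lambda_i(s)$ be the set of limits of $\alpha_i(s_j)$ along sequences $s_j\to s$, the constant sequence included. The rate at which a velocity $v$ crosses the level sets of $\sigma_i$ is
$$p_i(z,v)=\partial_t\sigma_i(z)+\nabla_x\sigma_i(z)\cdot v .$$

(3) The sets $B\subseteq E_{1+n}$, $D\subseteq B\times A\times E_m$ and $S\subseteq E_{1+n}\times E_{1+n}$ are closed. The real function $\varphi$ on $S$ is lower semicontinuous.

(4) The set $K$ of positive integers is finite or infinite, and $K_0=K\cup\{0\}$. The map $f:D\to E_n$ is continuous, and the functions $g_k:D\to(-\infty,\infty]$, $k\in K_0$, are lower semicontinuous. For some positive constants and some index $\kappa\in K_0$,
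$$|f|\le M(1+|u|),\qquad g_k\ge -M_k(1+|u|),\qquad g_\kappa\ge |u|/M-M .$$

Given real numbers $c_k$, let $\Gamma$ consist of the pairs $(u,x)$ on compact intervals $I=[t_0,t_1]$ such that $u$ is integrable, $x$ is absolutely continuous, (1) holds, and
$$z(t)\in B\ \text{ on } I,\qquad (z,\alpha(z),u)\in D\ \text{ a.e.},\qquad (z(t_0),z(t_1))\in S,\tag{5}$$
$$\int_I g_k(z,\alpha(z),u)\,dt\le c_k\qquad(k\in K).\tag{6}$$
The cost is
$$C(u,x)=\varphi(z(t_0),z(t_1))+\int_I g_0(z,\alpha(z),u)\,dt .$$
Our compactness hypothesis is the following.

(7) If $\inf_\Gamma C<\infty$, there is a minimizing sequence along which $(t_0,x(t_0),t_1)$ is bounded and $\int|u|$ is equi absolutely continuous.

Call $\psi(u)$ *superlinear* if it is bounded below and $\psi(u)/|u|\to\infty$ as $|u|\to\infty$ through the control values. A bound on $\int\psi(u)\,dt$ over bounded intervals gives equi absolute continuity [15, Theorem 6]. So (7) holds, for instance, if $S$ is compact and some $g_k$ dominates a superlinear $\psi$.

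The *velocity sets* are
$$Q(z,a)=\{(v,w)\in E_n\times E_1^{K_0}:\ v=f(z,a,u),\ w_k\ge g_k(z,a,u)\text{ for all }k,\text{ for some }(z,a,u)\in D\},$$
and we put $Q(z)=Q(z,\alpha(z))$. They are closed in the product topology, since a bound on $w_\kappa$ bounds $u$. A closed convex set in this topology contains the mean of any probability measure on it with integrable coordinates. This follows by separation, because a continuous linear functional involves only finitely many coordinates.

Let $D_z$ be the set of $(a,u)$ with $(z,a,u)\in D$ and $a_i\in\Lambda_i(\sigma_i(z))$ for all $i$. A probability measure $\nu$ on $D_z$ is *balanced at $z$* if $|u|$ and all $g_k$ are $\nu$-integrable and
$$\int_{\{a_i\in E\}}p_i\bigl(z,f(z,a,u)\bigr)\,d\nu=0\tag{8}$$
for every $i$ and every Borel set $E\subseteq A_i\setminus\{\alpha_i(\sigma_i(z))\}$. In words, there is no net flux through any value of $a_i$ other than the true one.

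Call $Z\subseteq E_{1+n}\times E_n$ *negligible* if every absolutely continuous $x$ satisfies $(z(t),x'(t))\notin Z$ for almost every $t$. Continuity and convexity are replaced by one condition.

(9) There is a negligible set $Z$, possibly empty, such that
$$\int\bigl(f,(g_k)_{k\in K_0}\bigr)\,d\nu\in Q(z)$$
whenever $z\in B$, $\nu$ is balanced at $z$, and $(z,\int f\,d\nu)\notin Z$.

**3. A compactness theorem.** The first step is the standard construction of a Young measure (compare [3]), applied to the label as well as to the control.

**THEOREM 1.** *Let $(u^j,x^j)$ be a sequence in $\Gamma$, on intervals $I^j=[t_0^j,t_1^j]$, with $(t_0^j,x^j(t_0^j),t_1^j)$ bounded and $\int|u^j|$ equi absolutely continuous. After passage to a subsequence, there are an interval $I=[t_0,t_1]$, an absolutely continuous $x$ on $I$, and a measurable family of probability measures $\nu_t$ on $D_{z(t)}$, defined for almost every $t$, with the following properties.*

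(a) *The end points converge, and $x^j\to x$ uniformly when all responses are extended by constants. Also $z(t)\in B$ on $I$, and $(z(t_0),z(t_1))\in S$.*

(b) *Let $G$ be lower semicontinuous on $D$, with $G\ge-\mathrm{const}\,(1+|u|)$ when $z$ is confined to a bounded set. For every open interval $J$, bounded or not,*
$$\int_{I\cap J}\int G(z(t),a,u)\,d\nu_t\,dt\le\liminf\int_{I^j\cap J}G(z^j,\alpha(z^j),u^j)\,dt.\tag{10}$$

(c) *$\int_I\int|u|\,d\nu_t\,dt<\infty$, and $x'(t)=\int f\,d\nu_t$ almost everywhere.*

*Proof.* The integrals $\int|u^j|$ are bounded, so the $u^j$ are uniformly integrable. By (4), the $x^j$ are bounded and equicontinuous. Ascoli's theorem and the closedness of $B$ and $S$ give (a).

Let $\nu^j$ be the image of Lebesgue measure on $I^j$ under $t\mapsto(z^j(t),\alpha(z^j(t)),u^j(t))$. These measures are carried by
$$D'=\{(z,a,u): z\in B',\ (a,u)\in D_z\},$$
where $B'$ is a compact set containing all the curves. The set $D'$ is closed, because $\{(s,b):b\in\Lambda_i(s)\}$ is the closure of the graph of $\alpha_i$. The $\nu^j$ have bounded mass and bounded first moments, so a subsequence converges narrowly to a measure $\nu$ on $D'$.

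The $t$-marginal of $\nu$ is Lebesgue measure on $I$. By uniform convergence, $\nu$ is carried by the set where the state equals $x(t)$. Disintegration gives the $\nu_t$.

By uniform integrability, and since the $t$-marginal has no atoms,
$$\int 1_J(t)(1+|u|)\,d\nu^j\to\int 1_J(t)(1+|u|)\,d\nu<\infty .$$
For large $c$, the function $1_J(t)\,[G+c(1+|u|)]$ is nonnegative and lower semicontinuous on $D'$. Its integral is therefore lower semicontinuous under narrow convergence, and (10) follows.

If $G$ is continuous and $|G|\le\mathrm{const}\,(1+|u|)$ on $D'$, then (10) for $\pm G$ shows that the integrals converge. Applying this to the components of $f$ gives (c). ∎

**4. A flux identity.** Nothing so far relates the labels charged by $\nu_t$ to the label $\alpha(z(t))$ of the limit curve. The relation comes from the formula
$$\int_\tau^{\tau'}h(s(t))\,s'(t)\,dt=\int_{s(\tau)}^{s(\tau')}h(r)\,dr,\tag{11}$$
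valid for absolutely continuous $s$ and bounded Borel $h$. For continuous $h$ this is the chain rule. It extends to bounded Borel $h$ because both sides are preserved by bounded pointwise limits.

**THEOREM 2.** *In Theorem 1, the measure $\nu_t$ satisfies (8) at $z(t)$ for almost every $t\in I$.*

*Proof.* Fix $i$ and a continuous real function $\chi$ on $A_i$. Put
$$X(s)=\int_0^s\chi(\alpha_i(r))\,dr,\qquad s^j(t)=\sigma_i(z^j(t)),\qquad s(t)=\sigma_i(z(t)),$$
$$G(z,a,u)=\chi(a_i)\,p_i(z,f(z,a,u)).$$
Let $t_0<\tau<\tau'<t_1$. For large $j$, (1) and (11) give
$$\int_\tau^{\tau'}G(z^j,\alpha(z^j),u^j)\,dt=X(s^j(\tau'))-X(s^j(\tau)).$$
The function $X$ is Lipschitz, and $G$ is continuous with linear growth in $u$ on $D'$. We may therefore pass to the limit on both sides. A second use of (11) gives
$$\int_\tau^{\tau'}\int G\,d\nu_t\,dt=X(s(\tau'))-X(s(\tau))=\int_\tau^{\tau'}\chi(\alpha_i(s(t)))\,s'(t)\,dt .$$
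Hence
$$\int\chi(a_i)\,p_i(z(t),f)\,d\nu_t=\chi(\alpha_i(s(t)))\,s'(t)$$
outside a null set of $t$. One null set serves for all $i$ and all $\chi$ in a countable dense subset of $C(A_i)$. Off that set, the finite signed measure
$$E\mapsto\int_{\{a_i\in E\}}p_i(z(t),f)\,d\nu_t$$
equals $s'(t)$ times the unit mass at $\alpha_i(s(t))$. This implies (8). ∎

**5. A closure theorem.**

**THEOREM 3.** *Assume (9). In Theorem 1, suppose that the integrals of $g_0$ along the sequence are bounded above. Then there is a control $u$ such that $(u,x)\in\Gamma$ and, for every $k\in K_0$,*
$$\int_I g_k(z,\alpha(z),u)\,dt\le\liminf\int_{I^j}g_k(z^j,\alpha(z^j),u^j)\,dt .$$

*Proof.* Put $\bar g_k(t)=\int g_k\,d\nu_t$. By (10), the integral of $\bar g_k$ is at most the lower limit above, which is less than $+\infty$. With (4) and Theorem 1(c), this makes every $\bar g_k$ integrable.

By Theorem 2, $\nu_t$ is thus balanced at $z(t)$ for almost every $t$. Also $(z(t),x'(t))\notin Z$ almost everywhere. So (9) gives, for almost every $t$, a point $u$ with
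$$(z(t),\alpha(z(t)),u)\in D,\qquad f(z(t),\alpha(z(t)),u)=x'(t),\qquad g_k(z(t),\alpha(z(t)),u)\le\bar g_k(t)\quad(k\in K_0).$$
With Borel versions of $x'$ and the $\bar g_k$, these conditions define a Borel set of pairs $(t,u)$. A Borel set in a product of Euclidean spaces has a Lebesgue measurable selection over its projection (Jankov–von Neumann [12, Theorem 18.1]). Let $u(t)$ be one.

It is integrable, since $|u(t)|\le M(M+\bar g_\kappa(t))$. The asserted inequalities follow by integration. They imply (6), and Theorem 1(a) completes (5). ∎

**6. The existence theorem.**

**THEOREM 4.** *Let the data satisfy (2), (3) and (4), and assume (7) and (9). If $\Gamma$ is not empty, then $C$ attains its minimum on $\Gamma$.*

*Proof.* If the infimum is $+\infty$, every pair is optimal. Otherwise apply Theorem 1 to the sequence in (7). The end points converge in $S$, so the values of $\varphi$ along the subsequence are bounded below. The integrals of $g_0$ are therefore bounded above. Theorem 3 and the lower semicontinuity of $\varphi$ give $(u,x)\in\Gamma$ with $C(u,x)\le\liminf C(u^j,x^j)$. ∎

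To recover Theorem 5 of [15], take no layers, put $\varphi=0$, and let $D$ be the graph of the control sets $U(t,x)$ of that paper. Its hypothesis (13) gives (7) and a bound $c$ for $\int|u|$ on $\Gamma$. The redundant constraint $\int|u|\,dt\le c$ supplies the index $\kappa$. Each $Q(z)$ is closed and convex, so (9) holds.

An uncountable family of integral constraints is also covered in that setting. By Fatou's lemma, each constraint defines a closed subset of the separable metric space of pairs, with uniform convergence of responses and end points and $L_1$ convergence of controls. By Lindelöf's theorem, countably many of the constraints define the same class.

**7. The tangential condition.** If $p_i(z,f)$ is strictly positive on $D_z$, then (8) forces $a_i=\alpha_i(\sigma_i(z))$ for $\nu$-almost all $(a,u)$. The same holds if it is strictly negative. Such a layer imposes no condition. The basic example is $\sigma_i=t$, which gives measurable dependence on time. We now allow one further layer, along which responses may slide or chatter.

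**THEOREM 5.** *Suppose that $p_i(z,f)>0$ on $D$ for all layers but one, whose data we denote by $\sigma,\Lambda,p$. Let $\alpha(z;b)$ be the label $\alpha(z)$ with the entry of that layer replaced by $b$. Assume that all the sets $Q(z,a)$ are convex, and that*
$$Q(z,\alpha(z;b))\cap\{(v,w):p(z,v)=0\}\subseteq Q(z)\qquad\text{for all } z\in B,\ b\in\Lambda(\sigma(z)).\tag{12}$$
*Then (9) holds. Hence, under (7), an optimal pair exists if $\Gamma$ is not empty.*

*Proof.* Let $\nu$ be balanced at $z$. It is carried by labels of the form $\alpha(z;b)$. Disintegrate it as $\nu=\int\nu_b\,d\lambda(b)$, and let $(v_b,w_b)$ be the mean of $(f,(g_k))$ under $\nu_b$. For $\lambda$-almost every $b$, this mean exists and lies in the closed convex set $Q(z,\alpha(z;b))$.

Since $p$ is affine in $v$, condition (8) says that $p(z,v_b)=0$ for $\lambda$-almost every $b$ other than the true entry. By (12), $(v_b,w_b)\in Q(z)$ for $\lambda$-almost every $b$. As $Q(z)$ is closed and convex, it contains the mean of these points. ∎

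For example, consider the scalar system $x'=d(x)+u$, with $d$ a bounded Borel function, $u$ unrestricted, and $g_0=u^2$. Take $\sigma=x$ and use $d$ as the label. Then (12) says exactly that $|d|$ is lower semicontinuous. The sign of $d$ may be an arbitrary Borel function, and no Filippov regularization of $d$ is needed.

For two layers it is not enough to impose (12) on each separately. In $E_2$, let $\sigma_i=x_i$, let $\alpha_i(s)$ be $1$ for $s\ge0$ and $-1$ for $s<0$, and let $f=(-a_2,a_1)$. No velocity is tangent to either family of level sets. Yet the responses that run round small squares about the origin converge to the constant $0$, which is not a response. Condition (9) detects this: the uniform distribution on the four labels is balanced at $x=0$ and has mean velocity $0$.

**8. Necessity of the tangential condition.** For one layer and data of Stoddart's type, condition (12) cannot be weakened, apart from a degenerate case.

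**THEOREM 6.** *Let there be one layer $(\sigma,A,\alpha_1)$, let $K$ be finite, and let $U\subseteq E_m$ be closed and convex. Let $f$ and the $g_k$ be finite and continuous on $E_{1+n}\times A\times U$, with $f$ affine and the $g_k$ convex in $u$. Assume that the bounds in (4) hold over each compact set of $z$, and that $g_\kappa$ dominates a superlinear $\psi(u)$. Assume also that, for each $(z,a)$, the function $u\mapsto p(z,f(z,a,u))$ on $U$ either has no zero or takes both signs. Then the following are equivalent.*

(a) *Condition (12) holds at every $z\in E_{1+n}$.*

(b) *For all compact $B$ and $S$, all continuous $\varphi$ and all $c_k$, the problem with $D=B\times A\times U$ has an optimal pair whenever $\Gamma$ is not empty.*

*Proof.* The velocity sets are convex and (7) holds, so (a) implies (b) by Theorem 5.

Suppose that (a) fails. Then there are $z_*=(t_*,x_*)$, $a_*\in\Lambda(s_*)$, where $s_*=\sigma(z_*)$, and $u_*\in U$, such that
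$$(v_*,w_*)=(f,(g_k))(z_*,a_*,u_*)\notin Q(z_*),\qquad p(z_*,v_*)=0 .$$
Necessarily $a_*\ne\alpha_1(s_*)$. So there are distinct numbers $s_j\ne s_*$ with $s_j\to s_*$ and $a^j=\alpha_1(s_j)\to a_*$.

*Step 1: responses in the nearby level sets.* Choose $u_+,u_-\in U$ at which $p(z_*,f(z_*,a_*,\cdot))$ is positive and negative, respectively. For $(z,a)$ near $(z_*,a_*)$, move from $u_*$ along the segment towards $u_-$ or $u_+$ until the affine function $p(z,f(z,a,\cdot))$ vanishes. This defines a continuous $\omega(z,a)\in U$ with
$$p(z,f(z,a,\omega(z,a)))=0,\qquad\omega(z_*,a_*)=u_* .$$

The gradient of $\sigma$ at $z_*$ is not zero, so for large $j$ there are points $z_j\to z_*$ with $\sigma(z_j)=s_j$. For small $T>0$, Peano's theorem gives a solution $x^j$ of
$$x'=f(z,a^j,\omega(z,a^j))$$
that starts at $z_j$ and lasts for time $T$. Along it $\sigma$ is constant, so its label is $a^j$. Thus $x^j$, with the control $u^j=\omega(z^j,a^j)$, satisfies (1).

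These curves are equi-Lipschitz. A subsequence converges to a curve $x^\infty$ on $[t_*,t_*+T]$ that starts at $z_*$ and lies in $\{\sigma=s_*\}$. The integrals of the $g_k$ along $(u^j,x^j)$ converge to numbers $Tw^T_k$. By continuity, as $T\to0$, we have $w^T\to w_*$, and the mean velocity of $x^\infty$ tends to $v_*$.

*Step 2: the limit cannot be matched.* We claim that, for some small $T$, no integrable control $u$ with values in $U$ satisfies (1) with $x^\infty$ and has
$$\int g_k\,dt\le Tw_k^T+T^2\qquad\text{for all }k\in K_0 .$$
Suppose otherwise, and take such controls for a sequence $T\to0$. Consider the distributions of $(z^\infty(t),u(t))$ under normalized Lebesgue measure. The means of $\psi$ are bounded, so $|u|$ is uniformly integrable for these distributions. A subsequence converges narrowly to $\delta_{z_*}\otimes\mu$.

The label along $x^\infty$ is constantly $\alpha_1(s_*)$. As in Theorem 1, we obtain
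$$\int f(z_*,\alpha_1(s_*),u)\,d\mu=v_*,\qquad\int g_k(z_*,\alpha_1(s_*),u)\,d\mu\le w_{*k}.$$
Since $Q(z_*)$ is closed and convex, it contains $(v_*,w_*)$. This contradiction proves the claim. Fix such a $T$.

*Step 3: a problem with no solution.* Let $B$ be the union of the graphs of the $x^j$ and of $x^\infty$. Let $S$ consist of their pairs of end points $P_j$ and $P_\infty$. Both sets are compact. Put $c_k=Tw_k^T+T^2$ for $k\in K$. After discarding finitely many $j$, we have $(u^j,x^j)\in\Gamma$.

The graphs lie in different level sets of $\sigma$, and $\sigma(B)$ is countable. So every response in $\Gamma$ stays on a single graph.

Let $m_j$ be the infimum of $\int g_0\,dt$ over the pairs in $\Gamma$ with ends $P_j$. Then $\limsup m_j\le Tw_0^T$. The $m_j$ are also bounded below. This is clear if $\kappa=0$; otherwise the constraint with index $\kappa$ bounds $\int|u|$, and (4) applies. Retain only a subsequence of the graphs, along which $m_j\to m\le Tw^T_0$. Define
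$$\varphi(P_j)=\frac1j-m_j,\qquad\varphi(P_\infty)=-m .$$
This function is continuous on $S$. The infimum of $C$ over pairs with ends $P_j$ is $1/j$. By Step 2, any pair with ends $P_\infty$ has cost greater than $T^2$. Hence $\inf_\Gamma C=0$, and the infimum is not attained. ∎

The sign hypothesis cannot simply be omitted. Take the uncontrolled scalar equation $x'=\alpha_1(x)$, with $g_0=0$, where $\alpha_1(s)=\min(|s|^{1/2},1)$ for $s\ne0$ and $\alpha_1(0)=1$. Condition (12) fails at $x=0$. But the responses are given by $W(x(t))=W(x(t_0))+t-t_0$, where $W$ is a primitive of $1/\alpha_1$. They depend continuously on their initial points, and so (b) holds.

**9. Classical problems.** Take $f=u$, so that $u=x'$. For one layer, Theorem 5 has a form that does not mention labels.

**THEOREM 7.** *Let $L:E_1\times E_n\to[0,\infty]$ be a Borel function, convex and lower semicontinuous in $v$, with $L(s,v)\ge\psi(v)$ for a superlinear $\psi$. Let $G(t,x,v)\ge0$ be lower semicontinuous, and convex in $v$. Suppose that, for some locally integrable real Borel function $h$ (for example $h=0$), the function*
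$$\tilde L(s,v)=L(s,v)-h(s)v_1$$
*is nonnegative, and is lower semicontinuous at each point $(s,v)$ with $v_1=0$. Then*
$$\int_{t_0}^{t_1}\bigl[L(x_1,x')+G(t,x,x')\bigr]\,dt$$
*has a minimum among the absolutely continuous curves with given ends and with graph in a given closed set, provided there is such a curve.*

*Proof.* If either $L$ or $\tilde L$ has finite integral along a curve, then the positive or the negative part of $h(x_1)x_1'$ is integrable. Apply (11) to $h\,1_{\{|h|\le R\}}$ and let $R\to\infty$. By monotone convergence, both parts are integrable, and the integral of $h(x_1)x_1'$ depends only on the ends. We may therefore replace $L$ by $\tilde L$. We may also assume that the infimum is finite. A minimizing sequence then has $\int\psi(x')\,dt$ bounded, and we add a constraint $\int|u|\,dt\le c$ that it satisfies.

Let $A$ be the set of convex lower semicontinuous functions $a:E_n\to[0,\infty]$, with the topology of epi-convergence. This is a compact metrizable space, on which $(a,v)\mapsto a(v)$ is lower semicontinuous [14, Chapter 7]. Put $\sigma=x_1$, $\alpha_1(s)=\tilde L(s,\cdot)$ and $g_0=a(u)+G(z,u)$.

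The map $\alpha_1$ is Borel. Indeed, the set of $s$ for which the epigraph of $\alpha_1(s)$ meets a given compact set is the projection of a Borel set with compact sections, and such a projection is Borel [12, Theorem 18.18].

If $\alpha_1(s_j)\to a$ with $s_j\to s$, then for each $v$ there are $v^j\to v$ with $\tilde L(s_j,v^j)\to a(v)$. When $v_1=0$, our hypothesis gives $a(v)\ge\tilde L(s,v)$. This is (12), and Theorem 5 applies. ∎

For $n=1$ and finite $L$, the hypotheses of [10] are that $L(\cdot,0)$ is lower semicontinuous and that the subgradient of least modulus of $L(s,\cdot)$ at $0$ is locally integrable. Take this subgradient for $h$. Then $\tilde L(s,v)\ge L(s,0)=\tilde L(s,0)$, so Theorem 7 contains the resulting existence theorem for single integrals with Borel, superlinear $L$.

We turn to dependence that is measurable in all the coordinates.

**THEOREM 8.** *Let $f=u$ and $D=B\times A\times E_n$, with layers $\sigma_0=t$ and $\sigma_i=x_i$ for $1\le i\le n$. Suppose that each $g_k$ is convex in $u$, and that for each $i\ge1$*
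$$g_k(z,a,u)\ge g_k(z,a',u')\tag{13}$$
*whenever $a'$ differs from $a$ at most in its $i$th entry and $u'$ is $u$ with its $i$th entry replaced by $0$. Then (9) holds for every choice of the Borel maps $\alpha_i$.*

*Proof.* Let $\nu$ be balanced at $z$, so that $a_0=\alpha_0(t)$ almost surely. Put $\tilde u_i=u_i$ where $a_i=\alpha_i(x_i)$, and $\tilde u_i=0$ elsewhere. By (8), $\tilde u$ and $u$ have the same mean $\bar u$. Applying (13) once for each $i$ with $a_i\neq\alpha_i(x_i)$ gives $g_k(z,a,u)\ge g_k(z,\alpha(z),\tilde u)$. Jensen's inequality then gives $\int g_k\,d\nu\ge g_k(z,\alpha(z),\bar u)$. ∎

Condition (13) has two parts: $g_k$ is least at $u_i=0$ as a function of $u_i$, and it is independent of $a_i$ there. Suppose that $K$ is empty and that $g_0$ is finite, continuous, convex in $u$ and superlinear, and has the first property. Then the second is necessary for existence with all choices of $\alpha_i$, $B$, $S$ and $\varphi$. To see this, apply Theorem 6 with the other $\alpha_l$ constant, and with $\alpha_i$ taking one value at a given point and another value elsewhere.

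As an example, let $V\ge0$ be lower semicontinuous, and let $\chi$ be the characteristic function of *any countable union of Borel rectangles* $E_l\times F_l$ in the plane. Then
$$\int_0^1\bigl[x_1'^4+x_2'^4+6\chi(x)\,x_1'^2x_2'^2+V(t,x)\bigr]\,dt$$
has a minimum for all end values. For the labels take the sequences $\alpha_1(s)=(1_{E_l}(s))_l$ and $\alpha_2(s)=(1_{F_l}(s))_l$. Then $\chi=\sup_l a_{1l}a_{2l}$ is lower semicontinuous in the label. The integrand is convex in $u$, because
$$u_1^4+u_2^4+6u_1^2u_2^2=\tfrac12\bigl[(u_1+u_2)^4+(u_1-u_2)^4\bigr],$$
and it satisfies (13).

An arbitrary Borel set cannot be allowed here. Let $\chi$ be the characteristic function of the diagonal, let $V=0$, and take the ends $(0,0)$ and $(1,1)$. Curves close to the diagonal but off it show that the infimum is $2$. By strict convexity of $u_1^4+u_2^4$, only $x(t)=(t,t)$ could attain it, and that curve has cost $8$.

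Finally, consider problems of order $r$ for a real function $y$. Put $x=(y,y',\dots,y^{(r-1)})$, $u=y^{(r)}$ and $f=(x_2,\dots,x_r,u)$.

**THEOREM 9.** *In this setting let $B$ be compact and $D=B\times A\times E_1$, with layers $\sigma_0=t$ and $\sigma_i=x_i$ for $1\le i\le r$. Suppose that each $g_k$ is convex in $u$, that $g_k(z,a,u)\ge g_k(z,a,0)$, and that $g_k(z,a,0)$ is independent of $a$. Then (9) holds for every choice of the Borel maps $\alpha_i$.*

*Proof.* Let $Z$ be the set of $(z,v)$ such that $v=(x_2,\dots,x_r,v_r)$, $v_r\ne0$, and $x_i=0$ for some $i\ge2$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this to $x_i,x_{i+1},\dots,x_r$ in turn shows that $Z$ is negligible.

Let $\nu$ be balanced at $z$, with mean control $\bar u$ and with $(z,\int f\,d\nu)\notin Z$. If $\bar u=0$, then $\int g_k\,d\nu\ge g_k(z,\alpha(z),0)$ by hypothesis.

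If $\bar u\ne0$, then $p_i=x_{i+1}\ne0$ for $1\le i<r$. So all entries of the label except the last are almost surely the true ones. Replace $u$ by $0$ where $a_r\ne\alpha_r(x_r)$. By (8) this preserves the mean, and Jensen's inequality concludes the proof as in Theorem 8. ∎

In particular, let $\rho-1$ be the characteristic function of any countable union of products of $r+1$ linear Borel sets, and let $V\ge0$ be lower semicontinuous. Then
$$\int_0^1\bigl[\rho(t,y,\dots,y^{(r-1)})\,|y^{(r)}|^2+V(t,y,\dots,y^{(r-1)})\bigr]\,dt$$
has a minimum for all end values of $y,\dots,y^{(r-1)}$. When the infimum is finite, a minimizing sequence stays in a compact set $B$, and Theorems 4 and 9 apply with labels chosen as in the preceding example.
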